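# Policy iteration with discounted costs: a short proof of semiglobal practical stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Brusse, Granzotto, Postoyan and Nešić showed that policy iteration for a discounted cost yields semiglobal practical stability after finitely many iterations, even from a non-stabilizing initial policy. They assume that minimizers exist, that the plant is detectable from the stage cost, that the initial and optimal costs are suitably bounded, and that the discount factor is large enough. We give a short, self-contained proof under the same assumptions. It needs neither a $\mathcal{KL}$ estimate for the optimal closed loop nor a comparison lemma, and it gives the transient bound and the number of iterations in closed form. That number differs from the one originally displayed. A scalar example shows that the original number is not sufficient in general, and we recover it under two additional conditions.

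## I. Introduction

When the cost is discounted, a policy may have a finite cost without being stabilizing. Policy iteration (PI) can be started from such a policy, and one then wants to know after how many iterations stability appears. De Brusse, Granzotto, Postoyan and Nešić [1] address this question for deterministic nonlinear discrete-time systems. Their main result, [1, Theorem 3], is a semiglobal practical stability property whose tuning parameter is the number of iterations. It assumes existence of minimizers, detectability, $\mathcal K_\infty$ bounds on the initial and optimal costs, and a sufficiently large discount factor.

The stability of discounted optimal controllers was studied earlier in [4], [5], and that of undiscounted PI in [6]. Later works treat the discounted linear quadratic problem [9], value iteration with a stopping criterion [10] and plant-model mismatch [11]. We know of no proof of [1, Theorem 3] other than the original one. It first obtains a $\mathcal{KL}$ estimate for the optimal closed loop from a Lyapunov analysis and a comparison lemma of [6], and converts this estimate into a near-optimality bound. It then carries out a second Lyapunov analysis for the iterates and concludes with a comparison theorem of [7].

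We shorten this route in three ways.

- A single one-step estimate replaces both Lyapunov analyses. We apply it to the minimum value of the improvement step, so that it covers every minimizing input.
- We do not use the convergence of optimal solutions. It is enough that they stay in a sublevel set, on which the error of PI then decays like $\gamma^i$.
- One induction gives boundedness, the ultimate bound and an explicit $\mathcal{KL}$ function together. No external stability result is invoked.

The ingredients have precedents. Adding a detectability function to a value function goes back to [3], and to [4] for discounted costs. The weight $1/\gamma$ and the constant $c$ below are taken from [1]. Reading a Bellman inequality as a Lyapunov inequality is the principle of relaxed dynamic programming [8]. The interlacing in Lemma 2 is classical [2], and the propagation of the error along an optimal solution comes from [6], [1]. The final induction adapts the telescoping argument familiar from descent methods. Our contribution is the shorter argument assembled from these, together with a correction of the number of iterations, explained in Section III-B.

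Sections II and III set up the problem, and Section IV lists the assumptions. Section V states the results, Section VI gives the counterexamples and Section VII concludes. The two lemmas are proved where they are stated and the other results in the appendix. The entire proof of the stability theorem consists of Lemma 1, Lemma 2 and Appendix B.

## II. Preliminaries

### A. Notation

We write $\mathbb I$ for the identity on $\mathbb R_{\ge0}$ and $g^{(k)}$ for the $k$-th iterate of a map $g$. The class $\mathcal K_\infty$ consists of the increasing bijections of $\mathbb R_{\ge0}$. A function $\beta:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ is of class $\mathcal{KL}$ if $\beta(s,k)$ is nondecreasing in $s$, nonincreasing in $k$, and tends to $0$ both as $s\to0$ and as $k\to\infty$. Inequalities between functions are pointwise.

### B. Plant Model and Cost Function

The plant is
$$x(k+1)=f(x(k),u(k)),\qquad u(k)\in\mathcal U(x(k)),\tag{1}$$
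with $x(k)\in\mathbb R^{n_x}$ and non-empty input sets $\mathcal U(x)\subseteq\mathbb R^{n_u}$. Given a stage cost $\ell\ge0$ and $\gamma\in(0,1)$, an admissible input sequence $\boldsymbol u$ applied from $x(0)=x$ costs
$$J_\gamma(x,\boldsymbol u):=\sum_{k=0}^\infty\gamma^k\ell(x(k),u(k)).\tag{2}$$
A policy is a map $h$ with $h(x)\in\mathcal U(x)$ for all $x$, and $J_\gamma(x,h)$ is the cost of the inputs it generates. Under SA1 below, the optimal cost $V^\star_\gamma(x):=\min_{\boldsymbol u}J_\gamma(x,\boldsymbol u)$ satisfies
$$V_\gamma^\star(x)=\min_{u\in\mathcal U(x)}\{\ell(x,u)+\gamma V_\gamma^\star(f(x,u))\}.\tag{3}$$
We omit the subscript $\gamma$ when the discount factor is fixed. The non-empty set of minimizers in (3) is $H^\star(x)$, and $\phi^\star(\cdot,x)$ denotes any solution from $x$ to
$$x(k+1)\in f\big(x(k),H^\star(x(k))\big).\tag{4}$$

## III. Problem statement

### A. Policy Iteration

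Starting from a policy $h^0$, PI computes, for $i\in\mathbb Z_{\ge0}$,
$$V^i(x):=J_\gamma(x,h^i),\qquad H^{i+1}(x):=\operatorname*{argmin}_{u\in\mathcal U(x)}\{\ell(x,u)+\gamma V^i(f(x,u))\},\tag{5}$$
and takes any selection $h^{i+1}$ of $H^{i+1}$. We set $H^0(x):=\{h^0(x)\}$. The closed loop at iteration $i$ is
$$x(k+1)\in f\big(x(k),H^i(x(k))\big),\tag{6}$$
and $\phi^i(\cdot,x)$ denotes any of its solutions from $x$.

### B. Objectives

As in [1], the distance to the attractor is measured by a continuous, radially unbounded function $\sigma:\mathbb R^{n_x}\to\mathbb R_{\ge0}$ that vanishes on the attractor. In particular, $\sigma$ is onto. We seek $\beta\in\mathcal{KL}$ such that, for all $\delta,\Delta>0$, there is an explicit $i^\star$ for which every solution to (6) with $i\ge i^\star$ satisfies
$$\sigma(x)\le\Delta\ \Longrightarrow\ \sigma(\phi^i(k,x))\le\max\{\beta(\sigma(x),k),\delta\}\quad\forall k\in\mathbb Z_{\ge0}.\tag{7}$$

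Theorem 3 of [1] asserts (7) with $i^\star$ subject to a lower bound, reproduced in (20) below. The statement has two readings. The first, given in the paragraph following it in [1], is that *some* $i^\star$ satisfying the bound works. We prove this with no additional assumption and with an explicit $i^\star$. The second, used in the proof in [1], is that *every* $i^\star$ satisfying the bound works. We show that this is false in general, and we prove it under two additional conditions.

## IV. Standing Assumptions

The following five assumptions are those of [1] and are in force throughout.

### A. Existence of an Optimal Sequence

*SA1:* For every $x$ and every $\gamma\in(0,1)$, the cost $J_\gamma(x,\cdot)$ attains a finite minimum over the admissible input sequences. □

### B. Recursive Feasibility of PI

*SA2:* $H^i(x)\ne\emptyset$ for every $x$ and every $i\ge1$. □

### C. Detectability

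*SA3:* There are a continuous $W:\mathbb R^{n_x}\to\mathbb R_{\ge0}$, a function $\alpha_W\in\mathcal K_\infty$ and a continuous nondecreasing $\overline\alpha_W$ with $\overline\alpha_W(0)=0$ such that $W\le\overline\alpha_W\circ\sigma$ and
$$W(f(x,u))-W(x)\le-\alpha_W(\sigma(x))+\ell(x,u)\tag{8}$$
for every $x$ and $u\in\mathcal U(x)$. □

### D. Initial Policy

*SA4:* There is $\gamma_0\in(0,1]$ such that, for each $\gamma\in(0,\gamma_0)$, some $\overline\alpha_V(\cdot,\gamma)\in\mathcal K_\infty$ satisfies $J_\gamma(x,h^0)\le\overline\alpha_V(\sigma(x),\gamma)$ for every $x$. □

### E. Stability with Optimal Sequence

*SA5:* There are $\overline\alpha_{V^\star}\in\mathcal K_\infty$ and $\gamma^\star\in(0,\gamma_0)$ such that $V^\star_\gamma\le\overline\alpha_{V^\star}\circ\sigma$ for every $\gamma\in(0,\gamma_0)$, and $(1-\gamma^\star)\overline\alpha_{V^\star}\le\alpha_W$. □

From now on we fix an arbitrary $\gamma\in(\gamma^\star,\gamma_0)$, write $\overline\alpha_V$ for $\overline\alpha_V(\cdot,\gamma)$, and set
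$$c:=\frac{\gamma-\gamma^\star}{1-\gamma^\star},\qquad\overline\alpha_Y:=\overline\alpha_V+\tfrac1\gamma\overline\alpha_W,\qquad\rho:=\tfrac c2\,\alpha_W\circ\overline\alpha_Y^{-1}.\tag{9}$$
Then $0<c<\gamma$ and $\overline\alpha_Y,\rho\in\mathcal K_\infty$. Since $1-c=(1-\gamma)/(1-\gamma^\star)$, SA5 gives
$$(1-\gamma)V^\star\le(1-c)\,\alpha_W\circ\sigma.\tag{10}$$
The next lemma is the only Lyapunov computation we need.

*Lemma 1:* Let $L:\mathbb R^{n_x}\to\mathbb R_{\ge0}$ and $Y:=L+\frac1\gamma W$. Suppose that $u\in\mathcal U(x)$ and $v:=f(x,u)$ satisfy
$$\ell(x,u)+\gamma L(v)\le L(x).\tag{11}$$
Then
$$\alpha_W(\sigma(x))+\gamma Y(v)\le Y(x),\tag{12}$$
$$\gamma\big(Y(v)-Y(x)\big)\le-c\,\alpha_W(\sigma(x))+(1-\gamma)(L-V^\star)(x).\tag{13}$$

*Proof.* The sum of (8) and (11) reads $\alpha_W(\sigma(x))+\gamma Y(v)\le L(x)+W(x)$. The right-hand side is at most $Y(x)$, which gives (12). It also equals $\gamma Y(x)+(1-\gamma)L(x)$, which gives (13) by (10). ∎

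By (3), the lemma applies to $L=V^\star$ and any $u\in H^\star(x)$. Hence $Y^\star:=V^\star+\frac1\gamma W$ is at least $\alpha_W\circ\sigma$ and does not increase along the solutions to (4).

## V. Main results

### A. Near-optimality

We work with the minimum values of the improvement step,
$$L^0:=V^0,\qquad L^{i+1}(x):=\min_{u\in\mathcal U(x)}\{\ell(x,u)+\gamma V^i(f(x,u))\}.\tag{14}$$

*Lemma 2:* For every $i\in\mathbb Z_{\ge0}$ we have $V^\star\le V^i\le L^i\le V^0$, and (11) holds with $L=L^i$ for every $x$ and $u\in H^i(x)$. Moreover, for any solution to (4),
$$(L^i-V^\star)(x)\le\gamma^i(V^0-V^\star)(\phi^\star(i,x)).\tag{15}$$

*Proof.* The identity $V^i(x)=\ell(x,h^i(x))+\gamma V^i(f(x,h^i(x)))$ gives (11) for $L^0$, and it shows that $L^{i+1}\le V^i$ for all $i$. Thus, for $u\in H^{i+1}(x)$ and $v=f(x,u)$,
$$\ell(x,u)+\gamma L^{i+1}(v)\le\ell(x,u)+\gamma V^i(v)=L^{i+1}(x),$$
which is (11). Iterating this along the policy $h^{i+1}$ and dropping the nonnegative remainder yields $V^{i+1}\le L^{i+1}$. Hence $V^0\ge L^1\ge V^1\ge L^2\ge\dots\ge V^\star$, and all these functions are finite by SA4.

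For $u\in H^\star(x)$ and $v=f(x,u)$, we have $L^{i+1}(x)\le\ell(x,u)+\gamma L^i(v)$ and $V^\star(x)=\ell(x,u)+\gamma V^\star(v)$. Subtracting and iterating gives (15). ∎

With $Y^i:=L^i+\frac1\gamma W$, it follows from Lemma 2, SA3 and SA4 that
$$\alpha_W\circ\sigma\le Y^\star\le Y^i\le\overline\alpha_Y\circ\sigma.\tag{16}$$

The two lemmas also give Proposition 1 and Theorem 1 of [1], with the same $\mathcal{KL}$ function. We record this for completeness; the stability proof does not use it. Let $\overline\alpha_{Y^\star}:=\overline\alpha_{V^\star}+\frac1{\gamma^\star}\overline\alpha_W$, so that $Y^\star\le\overline\alpha_{Y^\star}\circ\sigma$. Since $\sigma$ is onto, (16) implies
$$\alpha_W\le\overline\alpha_{Y^\star},\qquad\alpha_W\le\overline\alpha_Y.\tag{17}$$

*Theorem 1:* Let $g:=\mathbb I-\frac c\gamma\alpha_W\circ\overline\alpha_{Y^\star}^{-1}$ and $\beta^\star(s,k):=\alpha_W^{-1}\big(\max_{0\le t\le\overline\alpha_{Y^\star}(s)}g^{(k)}(t)\big)$. Then $\beta^\star\in\mathcal{KL}$. For every $x$, every $i\in\mathbb Z_{\ge0}$ and any solution to (4), we have $\sigma(\phi^\star(i,x))\le\beta^\star(\sigma(x),i)$ and
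$$(V^i-V^\star)(x)\le\gamma^i(V^0-V^\star)(\phi^\star(i,x))\le\gamma^i\,\overline\alpha_V\big(\beta^\star(\sigma(x),i)\big).\qquad\square$$

### B. Stability

For $m,M>0$, define
$$N(m,M):=\frac1{\ln\gamma}\,\ln\frac{\rho(m)}{(1-\gamma)\,\overline\alpha_V(\alpha_W^{-1}(M))}.\tag{18}$$
Thus $i\ge N(m,M)$ means $(1-\gamma)\gamma^i\,\overline\alpha_V(\alpha_W^{-1}(M))\le\rho(m)$. The function $N$ decreases in $m$ and increases in $M$. The following is the main result.

*Theorem 2:* Under SA1–SA5, let $\gamma\in(\gamma^\star,\gamma_0)$. The function
$$\beta(s,k):=\alpha_W^{-1}\circ(\mathbb I+k\rho)^{-1}\circ\overline\alpha_Y(s)$$
is of class $\mathcal{KL}$. For all $\delta,\Delta>0$ and all $i\in\mathbb Z_{\ge0}$ with
$$i\ge N\big(\gamma\alpha_W(\delta),\ \max\{\overline\alpha_Y(\Delta),\alpha_W(\delta)\}\big),\tag{19}$$
every solution to (6) satisfies (7). □

The function $\beta$ does not depend on $\delta$, $\Delta$, $i$ or the selections made by PI. In our notation, the lower bound [1, (14)] is
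$$i^\star\ge N\big(\alpha_W(\delta),M_0\big),\qquad M_0:=\overline\alpha_{Y^\star}\circ\alpha_W^{-1}\circ\overline\alpha_Y(\Delta).\tag{20}$$
The next corollary relates the two bounds.

*Corollary 1:* Let $\beta$ be as in Theorem 2 and let $\delta,\Delta>0$. Call $i^\star\in\mathbb Z_{\ge0}$ *sufficient* if every solution to (6) with $i\ge i^\star$ satisfies (7).

(i) There is a sufficient $i^\star$ satisfying (20), namely any nonnegative integer at least as large as the right-hand sides of (19) and (20).

(ii) If $\delta\le\Delta$, every $i^\star\ge N(\gamma\alpha_W(\delta),M_0)$ is sufficient.

(iii) If $\delta\le\Delta$ and $\mathbb I-\frac2\gamma\rho$ is nondecreasing, every $i^\star$ satisfying (20) is sufficient. The monotonicity condition holds whenever $\alpha_W$ and $\overline\alpha_Y$ are linear. □

Item (i) is [1, Theorem 3] in its first reading. Item (ii) shows that, for $\delta\le\Delta$, a single factor $\gamma$ repairs the second reading. Item (iii) gives the second reading unchanged, and its monotonicity condition holds in both examples of [1]. Neither hypothesis of (iii) can be deleted, as Section VI shows.

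*Remark 1:* The Lyapunov function in [1] is $V^i+\frac1\gamma W$. The function $V^i$ satisfies (11) for the evaluated input $h^i(x)$, but not necessarily for the other elements of $H^i(x)$, because different selections can have different costs [6, Section III-E]. With $L^i$, all solutions to (6) are handled at once. □

With linear bounds, the same lemmas give global exponential stability.

*Corollary 2:* Suppose that $\alpha_W=a_W\mathbb I$, $\overline\alpha_V=\overline a_V\mathbb I$, $\overline\alpha_{V^\star}=\overline a_{V^\star}\mathbb I$ and $\overline\alpha_W\le\overline a_W\mathbb I$. Put $\overline a_Y:=\overline a_V+\overline a_W/\gamma$ and $\overline a_{Y^\star}:=\overline a_{V^\star}+\overline a_W/\gamma^\star$. If
$$2(1-\gamma)\,\overline a_V\,\overline a_{Y^\star}\Big(\gamma-\frac{c\,a_W}{\overline a_{Y^\star}}\Big)^i\le c\,a_W^2,\tag{21}$$
which holds for all large $i$, then every solution to (6) satisfies
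$$\sigma(\phi^i(k,x))\le\frac{\overline a_Y}{a_W}\Big(1-\frac{c\,a_W}{2\gamma\,\overline a_Y}\Big)^k\sigma(x)\qquad\forall x\in\mathbb R^{n_x},\ k\in\mathbb Z_{\ge0}.\qquad\square$$

This is the counterpart of [1, Corollary 1]. The constants printed there differ, mainly by having $(\gamma-\gamma^\star)/(1-\gamma)$ in place of $c$, and we do not claim them.

## VI. Examples

Both examples use the scalar plant $f(x,u)=u$ with $\ell(x,u)=\sigma(x)=|x|$. Let $\lambda:=0.995$ and $p_0:=1$. For $j\ge1$, set
$$p_j:=0.005\,\lambda^{j-1},\qquad q_j:=-20\,p_j,$$
$$\mathcal U(p_j):=\{p_{j-1},q_j\},\qquad\mathcal U(q_j):=\{p_{j-1},0\},\qquad h^0(p_j)=h^0(q_j):=p_{j-1}.$$
At every other state, $\mathcal U(x):=\{0\}$ and $h^0(x):=0$. The standing assumptions hold for the following reasons.

- From each state there are finitely many admissible sequences, and all are eventually zero. This gives SA1 and SA2.
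- SA3 holds with $W=0$, $\overline\alpha_W=0$ and $\alpha_W=\mathbb I$.
- For each $\gamma\in(0,1)$, $J_\gamma(p_j,h^0)=\sum_{m=0}^j\gamma^mp_{j-m}\to0$ as $j\to\infty$. Hence $J_\gamma(x,h^0)\to0$ as $x\to0$. Also $J_\gamma(x,h^0)\le|x|+1/(1-\gamma)$, so a $\mathcal K_\infty$ bound exists and SA4 holds with $\gamma_0=1$.
- The path $p_j\to q_j\to0$ costs at most $p_j+|q_j|$, and every other state can be sent directly to $0$. So SA5 holds with $\overline\alpha_{V^\star}(s)=\min\{21s,\ s+0.1\}$ and $\gamma^\star=0.96$.

Take $\gamma=0.99$, so that $c=0.75$. We have $V^0(p_0)=1$ and, by induction on $j\ge1$,
$$V^0(p_j)=\lambda^j=199\,p_j,\qquad V^0(q_j)=1.09\,\lambda^{j-1}=10.9\,|q_j|.\tag{22}$$
Elsewhere $V^0(x)=|x|$. Since $V^0(p_{j-1})<V^0(q_j)$, we get $H^1(p_j)=\{p_{j-1}\}$, and so $\phi^1(j,p_j)=1$ for every $j$. On the other hand, $p_j\to0$ and $\beta(p_j,j)\to0$ for any $\beta\in\mathcal{KL}$. Therefore (7) fails at $i=1$ for every $\delta<1$, every $\Delta>0$ and every $\beta\in\mathcal{KL}$. We now give two situations in which $i^\star=1$ nevertheless satisfies (20).

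### A. A Small Set of Initial Conditions

By (22) we may take $\overline\alpha_V=199\,\mathbb I$, so that $\alpha_W$ and $\overline\alpha_Y$ are linear. Fix $\delta=1/2$. As $\Delta\to0$, we have $M_0\to0$ and the right-hand side of (20) tends to $-\infty$. So $i^\star=1$ satisfies (20) for small $\Delta$. The same argument shows that the maximum in (19) cannot be replaced by $\overline\alpha_Y(\Delta)$.

### B. Overshoot of the Ultimate Bound

Let $\overline\alpha_V$ interpolate linearly between the points
$$(0,\,0),\quad(0.005,\,0.995),\quad(0.09,\,0.999),\quad(0.1,\,1.1),$$
and equal $s+1$ for $s\ge0.1$. This $\mathcal K_\infty$ function equals $199s$ on $[0,0.005]$, is at least $10.9s$ on $[0,0.1]$, and is at least $s$ everywhere. By (22), it is a valid bound in SA4.

Take $\delta=0.999$ and $\Delta=1$, so that $\delta\le\Delta$. Then $M_0=\overline\alpha_{V^\star}(2)=2.1$ and
$$\rho(\delta)=0.375\times0.09=0.03375>0.031=(1-\gamma)\,\overline\alpha_V(M_0).$$
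The right-hand side of (20) is therefore negative, and $i^\star=1$ satisfies (20). As $\overline\alpha_Y(\Delta)=2\le M_0$, the factor $\gamma$ cannot be removed from (19) either.

The proof in [1] shows that the Lyapunov function decreases between the levels $\alpha_W(\delta)$ and $\overline\alpha_Y(\Delta)$. This does not prevent a jump from below the lower level to above it, which is what happens here. Inequality (12) limits such a jump to a factor $1/\gamma$.

## VII. Conclusion

Under the assumptions of [1], the semiglobal practical stability of discounted PI follows from a one-step inequality, the monotonicity of PI and one induction. The argument covers every solution of the set-valued closed loop. It gives a closed-form $\mathcal{KL}$ bound and a number of iterations that is valid for all $\delta,\Delta>0$.

## Appendix

### A. Proof of Theorem 1

The map $g$ is continuous with $g(0)=0$. By (17) and $0<c<\gamma$, it satisfies $0\le g(t)<t$ for $t>0$. Let $G(r):=\max_{[0,r]}g$. Then $g([0,r])=[0,G(r)]$, so $\max_{[0,r]}g^{(k)}=G^{(k)}(r)$. The map $G$ is continuous and nondecreasing, with $G(r)<r$ for $r>0$. Its iterates therefore decrease to $0$, and $\beta^\star\in\mathcal{KL}$.

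Along (4), inequality (13) gives $Y^\star(v)\le g(Y^\star(x))\le G(Y^\star(x))$. Hence $\alpha_W(\sigma(\phi^\star(i,x)))\le G^{(i)}(\overline\alpha_{Y^\star}(\sigma(x)))$, which is the first estimate. The others follow from Lemma 2, $V^\star\ge0$ and SA4. ∎

### B. Proof of Theorem 2

For $k\ge0$ we have $\mathbb I+k\rho\in\mathcal K_\infty$. The number $(\mathbb I+k\rho)^{-1}(r)$ is nonincreasing in $k$ and is at most $\rho^{-1}(r/k)$ for $k>0$. So $\beta\in\mathcal{KL}$.

Put $d:=\alpha_W(\delta)$ and $M:=\max\{\overline\alpha_Y(\Delta),d\}$. Consider any $z$ with $Y^i(z)\le M$. Since $Y^\star$ does not increase along (4), inequality (16) gives $\alpha_W(\sigma(\phi^\star(i,z)))\le Y^\star(z)\le M$. By (15), SA4 and (19),
$$(1-\gamma)(L^i-V^\star)(z)\le(1-\gamma)\gamma^i\,\overline\alpha_V(\alpha_W^{-1}(M))\le\rho(\gamma d).$$

Now let $\sigma(x)\le\Delta$ and $y_k:=Y^i(\phi^i(k,x))$, so that $y_0\le M$. By Lemma 2, Lemma 1 applies with $L=L^i$ at every step of the solution. Since $c\,\alpha_W\circ\sigma\ge2\rho\circ Y^i$ by (16), inequality (13) yields
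$$\gamma(y_{k+1}-y_k)\le\rho(\gamma d)-2\rho(y_k)\qquad\text{whenever }y_k\le M.\tag{23}$$
We claim that, for every $k$,
$$y_k\le d\qquad\text{or}\qquad y_k+k\rho(y_k)\le y_0.\tag{24}$$
This is clear for $k=0$. Assume it for $k$, and suppose $y_{k+1}>d$. Either alternative in (24) gives $y_k\le M$, and (12) gives $y_k\ge\gamma y_{k+1}>\gamma d$. Thus (23) and $\gamma<1$ imply $y_{k+1}\le y_k-\rho(y_k)$. In particular $y_k\ge y_{k+1}>d$, so the second alternative holds at $k$, and
$$y_{k+1}+(k+1)\rho(y_{k+1})\le y_k+k\rho(y_k)\le y_0.$$
This proves (24), that is, $y_k\le\max\{(\mathbb I+k\rho)^{-1}(y_0),\,d\}$. By (16), this gives (7). ∎

### C. Proof of Corollary 1

Item (i) is immediate from Theorem 2. If $\delta\le\Delta$, then (17) gives $M=\overline\alpha_Y(\Delta)\le M_0$ in Appendix B, and (ii) follows from the monotonicity of $N$.

For (iii), let $i\ge i^\star$ with $i^\star$ as in (20). Since $M\le M_0$, inequality (23) holds with $\rho(d)$ in place of $\rho(\gamma d)$. If $y_k\le d$, the monotonicity of $\mathbb I-\frac2\gamma\rho$ then gives $y_{k+1}\le d-\rho(d)/\gamma<d$. In the induction step, $y_{k+1}>d$ therefore forces $y_k>d$, and again $y_{k+1}\le y_k-\rho(y_k)$. The rest is unchanged. Finally, if $\alpha_W$ and $\overline\alpha_Y$ are linear, then $\frac2\gamma\rho$ is linear with slope at most $c/\gamma<1$ by (17). ∎

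### D. Proof of Corollary 2

By (17) and $c<\gamma$, the number $\theta:=1-c\,a_W/(\gamma\,\overline a_{Y^\star})$ lies in $(0,1)$. Along (4), inequality (13) gives $Y^\star(v)\le\theta Y^\star(x)$, so $a_W\sigma(\phi^\star(i,x))\le\theta^i\,\overline a_{Y^\star}\sigma(x)$. By (15), SA4 and (21), it follows that $(1-\gamma)(L^i-V^\star)\le\frac12c\,a_W\sigma$. Along (6), inequality (13) then gives
$$Y^i(v)\le Y^i(x)-\frac{c\,a_W}{2\gamma}\sigma(x)\le\Big(1-\frac{c\,a_W}{2\gamma\,\overline a_Y}\Big)Y^i(x).$$
Iterating and using $a_W\sigma\le Y^i\le\overline a_Y\sigma$ gives the estimate. ∎
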